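# Function Classes that Approximate the Bayes Risk for Losses of Arbitrary Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart, Hush, and Scovel characterized the linear function classes that approximate the Bayes risk for convex losses of power growth. We extend their characterization to non-convex losses and to arbitrary growth, which may be bounded, asymmetric, or faster than every power. For convex losses we also give an exact criterion with no growth or calibration assumption, which closes the gap between their necessary and sufficient conditions. We then determine all implications between the resulting notions of denseness. In particular, approximating the Bayes risk for all marginals forces a kernel to be universal exactly when the loss grows at least linearly in both directions.

## 1 Introduction

Given a loss $L:X\times Y\times\mathbb R\to[0,\infty)$ and a distribution $\mathrm P$ on $X\times Y$, the risk of a measurable $f:X\to\mathbb R$ is
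$$\mathcal R_{L,\mathrm P}(f):=\int_{X\times Y}L(x,y,f(x))\,d\mathrm P(x,y).$$
Its infimum over all such $f$ is the Bayes risk $\mathcal R^*_{L,\mathrm P}$. A method that selects its predictor from a class $F$, such as a reproducing kernel Hilbert space (RKHS) or the span of a family of base classifiers, can be consistent only if
$$\mathcal R^*_{L,\mathrm P,F}:=\inf_{f\in F}\mathcal R_{L,\mathrm P}(f)=\mathcal R^*_{L,\mathrm P}.\tag{1}$$
Following Steinwart, Hush, and Scovel [1], we then call $F$ *$(L,\mathrm P)$-rich*.

The characterization [1, Thm. 8] says that a subspace of $L_p(\mu)$ is rich for all suitably integrable distributions with marginal $\mu$ if and only if it is dense in $L_p(\mu)$; see also [2, Ch. 5]. It assumes that $L$ is convex, that $L$ grows at most like $|t|^p$, and that two inner risks have distinct unique minimizers and grow at least like $|t|^p$ away from them. This excludes the AdaBoost loss, the LINEX loss, and all non-convex losses. For general losses, [1] points out a gap: bounded pointwise approximation of all bounded functions is sufficient [1, Thm. 1], whereas only pointwise approximation is shown to be necessary, and only for convex losses [1, Thm. 6].

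Related work has mainly concerned denseness itself. For $c_0$-kernels, denseness in $L_p(\mu)$ for *all* $\mu$ does not depend on $p\in[1,\infty)$ and is equivalent to universality [3, 4]. The independence of $p$ was extended to unbounded kernels in [5]. Denseness of RKHSs in probability is discussed in [6], and denseness of neural networks in convex Orlicz spaces is proved in [7]. For a fixed distribution and a convex, monotone classification loss, [8] expresses $\mathcal R^*_{L,\mathrm P,F}$ by Orlicz space duality. To our knowledge, the characterization of [1] has not been extended beyond convex losses of power growth.

In this work we replace $|t|^p$ by an arbitrary growth function, and we remove both convexity and the uniqueness of minimizers (Theorem 3). This leads to a characterization for every continuous, calibrated margin-based loss with monotone tails (Theorem 4). We close the gap mentioned above, both for each convex loss (Theorem 5) and for all continuous Nemitski losses at once (Theorem 6). Finally, we determine exactly when two growth functions lead to different requirements (Theorems 7 and 8), and we show that attaining the Bayes classification risk does not even require denseness in probability (Theorem 9).

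Section 2 introduces growth functions and the associated notion of denseness. Section 3 contains the results and examples, and Section 4 the proofs.

## 2 Preliminaries: Growth Functions and Losses

Throughout, $X$ is a measurable space, $\mu$ is a distribution on $X$, and $Y\subset\mathbb R$ is closed. All functions are measurable, and "subspace" means a linear space of functions, not necessarily closed. A loss is *convex* or *continuous* if it is so in its last argument. We write $h^\pm:=\max\{\pm h,0\}$.

**Definition 1.** *A* growth function *is a continuous $\Phi:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$, is non-increasing on $(-\infty,0]$, and is non-decreasing on $[0,\infty)$. We write $\Psi\preceq\Phi$ if there is a $K\ge1$ with $\Psi(t)\le K+K\Phi(Kt)$ for all $t\in\mathbb R$.*

No symmetry, convexity, or doubling condition is imposed. Since $s+t$ lies between $2s$ and $2t$, we always have
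$$\Phi(s+t)\le\Phi(2s)+\Phi(2t).\tag{2}$$
Put
$$\rho_\Phi(f):=\int_X\Phi(f)\,d\mu,\qquad E_\Phi(\mu):=\{f:\rho_\Phi(\lambda f)<\infty\text{ for all }\lambda\in\mathbb R\}.$$
By (2), $E_\Phi(\mu)$ is a linear space, and it contains $L_\infty(\mu)$. Note that $\rho_\Phi(f_n)\to0$ implies $f_n\to0$ in probability. For background on such spaces see [9].

**Definition 2.** *A subspace $F$ is* $(\Phi,\mu)$-dense *if $\inf_{f\in F}\rho_\Phi(f-g)=0$ for all $g\in L_\infty(\mu)$.*

Applying the definition to $\lambda g$ gives $\inf_{f\in F}\rho_\Phi(\lambda(f-g))=0$ for all $\lambda\in\mathbb R$.

*Example 1.* Let $F\subset E_\Phi(\mu)$. For $\Phi(t)=|t|^p$, $0<p<\infty$, Definition 2 describes denseness in $L_p(\mu)$. For bounded $\Phi$, the space $E_\Phi(\mu)$ contains all measurable functions, and we obtain denseness in probability. For even convex $\Phi$ we obtain norm denseness in the Orlicz heart $E_\Phi(\mu)$. ◁

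**Definition 3.** *A loss $L$ is a* Nemitski loss of growth $\Phi$ *if there are a function $b:X\times Y\to[0,\infty)$ and a $K\ge1$ with*
$$L(x,y,t)\le b(x,y)+K\Phi(Kt)\qquad\text{for all }x,y,t.\tag{3}$$
*It is* $\mathrm P$-integrable *if $b$ and $K$ can be chosen with $b\in L_1(\mathrm P)$.*

The Nemitski losses of order $p$ in [1] are those of growth $|t|^p$. The general Nemitski losses of [1] have an increasing function of $|t|$ in place of the last term in (3). They are exactly the Nemitski losses of growth $\Phi$ for some $\Phi$.

For a loss $L:Y\times\mathbb R\to[0,\infty)$ and a distribution $\mathrm Q$ on $Y$, the *inner risk* is $\mathcal C_{\mathrm Q}(t):=\int L(y,t)\,d\mathrm Q(y)$. Its infimum is denoted by $\mathcal C^*_{\mathrm Q}$, and if this is finite we put $\mathcal D_{\mathrm Q}:=\mathcal C_{\mathrm Q}-\mathcal C^*_{\mathrm Q}$. As in [1], $\mathrm P$ is *of type* $\mathcal Q$ if almost all conditional distributions $\mathrm P(\cdot|x)$ belong to the set $\mathcal Q$.

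**Definition 4.** *Distributions $\mathrm Q_1,\mathrm Q_2$ with $\mathcal C^*_{\mathrm Q_i}<\infty$ form a* $\Phi$-pair *for $L$ if there are a $c>0$ and compact intervals $I_1,I_2$ with $\max I_1<\min I_2$ such that*
$$\mathcal D_{\mathrm Q_i}(t)\ge c\,\Phi\bigl(c(t-\pi_i(t))\bigr),\qquad t\in\mathbb R,\ i=1,2,\tag{4}$$
*where $\pi_i(t)$ is the point of $I_i$ nearest to $t$.*

For $\Phi(t)=|t|^p$ and one-point intervals, (4) is the self-calibration assumption of [1, Thm. 8]. In general it says nothing about the inner risks on $I_i$.

*Example 2.* For every growth function $\Phi$, the distance-based loss $L(y,t):=\Phi(t-y)$ has growth $\Phi$, with $b(y)=\Phi(-2y)$. The Dirac measures $\delta_{-1},\delta_1$ form a $\Phi$-pair with $I_1=\{-1\}$ and $I_2=\{1\}$. ◁

*Example 3.* Let $L(y,t):=\varphi(yt)$, $y\in\{-1,1\}$, with a continuous $\varphi\ge0$. Then $L$ satisfies (3) with $b=\varphi(0)$ and the even growth function
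$$\Phi_\varphi(t):=\min\{|t|,1\}+\max_{|s|\le|t|}\varphi(s)-\varphi(0).$$
We index its inner risks by $\eta=\mathrm Q(\{1\})$, so that $\mathcal C_\eta(t)=\eta\varphi(t)+(1-\eta)\varphi(-t)$. The loss is *classification calibrated* [10] if $\inf_{t\le0}\mathcal C_\eta(t)>\mathcal C^*_\eta$ for all $\eta\in(1/2,1]$. ◁

## 3 Main Results

We start with a *sufficient* condition. It is a routine extension of [1, Thm. 3].

**Theorem 1.** *If $L$ is a continuous, $\mathrm P$-integrable Nemitski loss of growth $\Phi$, then every $(\Phi,\mathrm P_X)$-dense subspace is $(L,\mathrm P)$-rich.*

The *necessary* condition requires neither convexity nor continuity of the loss.

**Theorem 2.** *Let $\mathrm Q_1,\mathrm Q_2$ be a $\Phi$-pair for a loss $L:Y\times\mathbb R\to[0,\infty)$, and let $F\subset E_\Phi(\mu)$ be a subspace. Assume that*
$$\Phi\text{ is even},\qquad\text{or}\qquad\mathbf 1_X\in F,\qquad\text{or}\qquad\max I_1<0<\min I_2.\tag{5}$$
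*If $F$ is $(L,\mathrm P)$-rich for all $\mathrm P$ of type $\{\mathrm Q_1,\mathrm Q_2\}$ with $\mathrm P_X=\mu$, then $F$ is $(\Phi,\mu)$-dense.*

The proof of the corresponding result in [1] subtracts and rescales approximations. In general neither operation preserves convergence to $0$ in $\rho_\Phi$, and we use averaging and separation instead. Together, the two theorems give our main result.

**Theorem 3.** *Let $\Phi$ be any growth function, and let $L:Y\times\mathbb R\to[0,\infty)$ be a continuous loss satisfying (3) with $b=b(y)$. Let $\mathrm Q_1,\mathrm Q_2$ be a $\Phi$-pair with $b\in L_1(\mathrm Q_1)\cap L_1(\mathrm Q_2)$. Let $F\subset E_\Phi(\mu)$ be a subspace, and assume (5). Then the following are equivalent:*

*i) $F$ is $(L,\mathrm P)$-rich whenever $\mathrm P_X=\mu$ and $L$ is a $\mathrm P$-integrable Nemitski loss of growth $\Phi$.*

*ii) $F$ is $(L,\mathrm P)$-rich whenever $\mathrm P_X=\mu$ and $\mathrm P$ is of type $\{\mathrm Q_1,\mathrm Q_2\}$.*

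*iii) $F$ is $(\Phi,\mu)$-dense.*

We recover [1, Thm. 8] by taking $L$ convex, $\Phi(t)=|t|^p$ with $p\ge1$, and one-point intervals. At the end of this section we show that none of (5), the inclusion $F\subset E_\Phi(\mu)$, and the boundedness of the intervals can be dropped.

By Example 2, Theorem 3 applies to every loss $\Phi(t-y)$. The exact requirement is thus denseness in $L_p(\mu)$ for $|y-t|^p$ with $0<p<1$, denseness with respect to $\log(1+t^2)$ for the Cauchy loss, and denseness in probability for Tukey's biweight loss.

Theorem 2 also strengthens the conclusion of [1, Thm. 6] under unchanged hypotheses.

**Corollary 1.** *Let $L:Y\times\mathbb R\to[0,\infty)$ be convex, and let $\mathcal C_{\mathrm Q_1},\mathcal C_{\mathrm Q_2}$ have unique and distinct minimizers. If a subspace $F\subset L_1(\mu)$ is $(L,\mathrm P)$-rich for all $\mathrm P$ of type $\{\mathrm Q_1,\mathrm Q_2\}$ with $\mathrm P_X=\mu$, then $F$ is dense in $L_1(\mu)$.*

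For classification we need two more notions. We call $\varphi$ *saturating* if $\lim_{t\to\infty}\mathcal C_\eta(t)=\mathcal C^*_\eta$ for all $\eta\in(1/2,1)$. The ramp and sigmoid losses are saturating, whereas unbounded losses and the bounded loss $\varphi(t)=(1+e^{2t})^{-2}$ are not. We call $F$ *sign-dense for $\mu$* if
$$\inf_{f\in F}\mu(\{\sigma f\le0\})=0\qquad\text{for all }\sigma:X\to\{-1,1\}.$$
Equivalently, $F$ is rich for the classification loss $\mathbf 1_{\{yt\le0\}}$ and all distributions with marginal $\mu$.

**Theorem 4.** *Let $L(y,t)=\varphi(yt)$ be continuous and classification calibrated, with $\varphi$ monotone on each of $(-\infty,-T]$ and $[T,\infty)$ for some $T>0$. A subspace $F\subset E_{\Phi_\varphi}(\mu)$ is $(L,\mathrm P)$-rich for all $\mathrm P$ with $\mathrm P_X=\mu$ if and only if*

*a) $F$ is sign-dense for $\mu$, in case $\varphi$ is saturating;*

*b) $F$ is $(\Phi_\varphi,\mu)$-dense, in case $\varphi$ is not saturating.*

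Theorem 3 needs the same $\Phi$ in (3) and (4), and this may fail when the growth of $L(y,\cdot)$ depends on $y$. We do not treat that situation for non-convex losses, but for convex losses we can dispense with both bounds.

Let $L:Y\times\mathbb R\to[0,\infty)$ be convex, and let $\mathcal Q$ be any non-empty set of distributions with finite-valued inner risks. Let $\mathcal P$ consist of all $\mathrm P$ of type $\mathcal Q$ with $\mathrm P_X=\mu$ under which all constant functions have finite risk. Using one-sided derivatives, define $\alpha,\beta\in[-\infty,\infty]$ by
$$\alpha:=\inf\{t:\partial_+\mathcal C_{\mathrm Q}(t)>0\text{ for some }\mathrm Q\in\mathcal Q\},\qquad
\beta:=\sup\{t:\partial_-\mathcal C_{\mathrm Q}(t)<0\text{ for some }\mathrm Q\in\mathcal Q\}.$$
If every inner risk has a unique minimizer, these are the infimum and the supremum of the minimizers. We call $h\in L_1(\mu)$ *dominated* if there are $\mathrm P\in\mathcal P$ and $a\in L_1(\mu)$ such that for almost all $x$
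$$h(x)\,t\le\mathcal C_{\mathrm P(\cdot|x)}(t)+a(x),\qquad t\in\mathbb R.\tag{6}$$
Finally, $F^\perp$ is the set of all $h\in L_1(\mu)$ with $hf\in L_1(\mu)$ and $\int hf\,d\mu=0$ for all $f\in F$.

**Theorem 5.** *Let $L$ and $\mathcal Q$ be as above. Let $F$ be a subspace whose elements have finite risk under every $\mathrm P\in\mathcal P$, for instance any subspace of $L_\infty(\mu)$. Then $F$ is $(L,\mathrm P)$-rich for all $\mathrm P\in\mathcal P$ if and only if*
$$\alpha\int h^+d\mu\ \ge\ \beta\int h^-d\mu\qquad\text{for all dominated }h\in F^\perp,\tag{7}$$
*where $\pm\infty\cdot0:=0$. If $\alpha<0<\beta$, or if $\alpha<\beta$ and $\mathbf 1_X\in F$, then (7) says that $0$ is the only dominated element of $F^\perp$.*

The sufficiency of (7) rests on the usual duality for convex integral functionals [8, 11]. Necessity comes from modifying $\mathrm P$ on the set where $h$ is not large. For convex $\Phi$, with conjugate $\Phi^*(s):=\sup_t(st-\Phi(t))$, we obtain the following test. For even $\Phi$ it is the familiar Hahn–Banach criterion in the Orlicz heart.

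**Corollary 2.** *Let $\Phi$ be a convex growth function. A subspace $F\subset E_\Phi(\mu)$ is $(\Phi,\mu)$-dense if and only if $F^\perp$ contains no $h\ne0$ with $\int\Phi^*(h)\,d\mu<\infty$.*

*Example 4.* Let $H$ be the RKHS of a bounded measurable kernel $k$. For $h\in L_1(\mu)$, the bounded functional $f\mapsto\int hf\,d\mu$ on $H$ is represented by the function $T_kh(x):=\int k(x,x')h(x')\,d\mu(x')$. Hence $H^\perp$ is the null space of $T_k$ in $L_1(\mu)$.

For the AdaBoost loss $\varphi(t)=e^{-t}$, the function $\Phi_\varphi$ lies between $e^{|t|}-1$ and $2(e^{|t|}-1)$. So $H$ is rich for all distributions with marginal $\mu$ if and only if $T_k$ is injective on $L\log L(\mu):=\{h:\int|h|\log(1+|h|)\,d\mu<\infty\}$.

For the LINEX loss, given by $\Phi(t)=e^t-t-1$, the statements of Theorem 3 hold if and only if $T_kh\neq0$ for every non-zero $h\in L\log L(\mu)$ that is bounded from below.

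For the hinge loss and $\mathcal Q=\{\delta_{-1},\delta_1\}$ we have $\alpha=-1$ and $\beta=1$, and $h$ is dominated exactly when $|h|\le1$. Thus noise-free distributions already force denseness in $L_1(\mu)$, and the noise in [1, Ex. 6] is not needed. ◁

Next we determine the exact condition behind [1, Thm. 1].

**Theorem 6.** *For a subspace $F\subset L_\infty(\mu)$ the following are equivalent:*

*i) $F$ is $(L,\mathrm P)$-rich whenever $\mathrm P_X=\mu$ and $L$ is a continuous, $\mathrm P$-integrable Nemitski loss of some growth.*

*ii) Statement i) holds for the single loss $L(y,t)=\cosh(t-y)$, $y\in\mathbb R$.*

*iii) $F$ is weak$^*$ dense in $L_\infty(\mu)$, that is, $F^\perp=\{0\}$.*

*Moreover, there is a bounded kernel on a countable probability space whose RKHS satisfies these conditions, although no uniformly bounded sequence in it converges to $\mathbf 1_X$ almost surely.*

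Let us now compare different growth functions. We write $\Delta:=\{-1,1\}^{\mathbb N}$ for the Cantor space and $\nu$ for the fair coin-tossing measure on it.

**Theorem 7.** *Let $\Phi,\Psi$ be growth functions and $\check\Phi(t):=\Phi(-t)$. If $\Psi\preceq\Phi$ or $\Psi\preceq\check\Phi$, then every $(\Phi,\mu)$-dense subspace is $(\Psi,\mu)$-dense. Otherwise there is a continuous kernel on $\Delta$ whose RKHS is $(\Phi,\nu)$-dense but not $(\Psi,\nu)$-dense.*

For instance, $\Phi(t)=e^{\sqrt{|t|}}-1$ and $\Psi(t)=e^{|t|}-1$ give an RKHS that is dense in $L_p(\nu)$ for every finite $p$, and yet misses the Bayes risk of the AdaBoost loss for some distribution with marginal $\nu$.

If all marginals are considered simultaneously, the differences between the exponents $p\ge1$ disappear [3, 5]. Below linear growth they remain.

**Theorem 8.** *Let $\Phi,\Psi$ be growth functions with $\Psi$ even and subadditive. If $\Psi\not\preceq\Phi$, then there is a continuous kernel on $\Delta$ whose RKHS is $(\Phi,\mu)$-dense for every distribution $\mu$ on $\Delta$, but is not $(\Psi,\nu)$-dense.*

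A continuous kernel on a compact metric space $X$ is *universal* [12] if its RKHS is uniformly dense in $C(X)$. Such an RKHS is rich for all continuous, $\mathrm P$-integrable Nemitski losses [1, Cor. 1]. In view of Theorem 3, the next result says when the converse holds.

**Corollary 3.** *For a growth function $\Phi$ the following are equivalent:*

*i) Every continuous kernel on a compact metric space whose RKHS is $(\Phi,\mu)$-dense for all $\mu$ is universal.*

*ii) $\liminf_{|t|\to\infty}\Phi(t)/|t|>0$.*

Sign-denseness is strictly weaker than all these notions.

**Theorem 9.** *There is a continuous kernel on $\Delta$ whose RKHS is sign-dense for every distribution on $\Delta$, but is not dense in probability $\nu$.*

The ramp loss $\min\{1,(1-yt)^+\}$ satisfies (4) with $\Phi(t)=\min\{|t|,1\}$, the measures $\delta_{-1},\delta_1$, and the half-lines $(-\infty,-1]$, $[1,\infty)$. By Theorems 4 and 9, Theorem 3 therefore fails for unbounded intervals. The last two examples concern its other restrictions. In both, $\mu$ is the Lebesgue measure on $(0,1)$ and $L(y,t)=\Phi(t-y)$.

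*Example 5.* Condition (5) cannot be dropped. Let $\Phi(t):=(t^+)^2+t^-$, $\mathrm Q_i:=\delta_i$, and $I_i:=\{i\}$ for $i=1,2$. Let $h_0(x):=x^{-1/4}$ and $F:=\{f\in L_\infty(\mu):\int fh_0\,d\mu=0\}$, so that $F^\perp=\mathbb Rh_0$. We have $\Phi^*(s)=s^2/4$ for $s\ge0$ and $\Phi^*(s)=\infty$ for $s<-1$. Hence the dominated elements of $F^\perp$ are the non-negative multiples of $h_0$. As $\alpha=1$, Theorem 5 gives statement *ii)* of Theorem 3. By Corollary 2, statement *iii)* fails. ◁

*Example 6.* The inclusion $F\subset E_\Phi(\mu)$ cannot be dropped. Let $\Phi(t):=e^{|t|}-1$, $w(x):=-\frac13\log x$, and
$$F:=\Bigl\{f\in L_1(\mu):f-\Bigl(\int f\,d\mu\Bigr)w\in L_\infty(\mu)\Bigr\}.$$
For $\sigma:X\to\{-1,1\}$ put $w_n:=(w-n)^+$ and $c_n:=\int\sigma\,d\mu\,/\,(1-\int w_n\,d\mu)$. Then $\sigma+c_nw_n\in F$ and $|c_n|\le2$, so $\rho_\Phi(c_nw_n)\to0$. Thus *ii)* holds for the pair $\delta_{-1},\delta_1$. However, if $f\in F$ and $\rho_\Phi(f-4)<\infty$, then $|\int f\,d\mu|<3$, and hence $\rho_\Phi(f-4)\ge\int|f-4|\,d\mu>1$. So *iii)* fails. ◁

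## 4 Proofs

We often use the following case of Vitali's theorem. If $\phi_n\to\phi$ in probability and $0\le\phi_n\le\psi+\varepsilon_n$, where $\psi$ is integrable and $\|\varepsilon_n\|_1\to0$, then $\int\phi_n\to\int\phi$.

*Proof (of Theorem 1).* Let $\mu:=\mathrm P_X$ and $g\in L_\infty(\mu)$. Choose $f_n\in F$ with $\rho_\Phi(2K(f_n-g))\to0$. Then $f_n\to g$ in probability, and so $L(x,y,f_n(x))\to L(x,y,g(x))$ in probability $\mathrm P$. By (2) and (3),
$$L(x,y,f_n(x))\le b(x,y)+K\Phi(2Kg(x))+K\Phi\bigl(2K(f_n(x)-g(x))\bigr).$$
Vitali's theorem gives $\mathcal R_{L,\mathrm P}(f_n)\to\mathcal R_{L,\mathrm P}(g)$. It remains to recall that bounded functions approximate the Bayes risk [1, Lem. 3]. Indeed, if $f$ has finite risk, then $\mathcal R_{L,\mathrm P}(f\mathbf 1_{\{|f|\le n\}})\to\mathcal R_{L,\mathrm P}(f)$ by dominated convergence. □

For a subspace $F$ we define
$$S_\Phi(F):=\Bigl\{g\in L_\infty(\mu):\inf_{f\in F}\rho_\Phi(\lambda(f-g))=0\text{ for all }\lambda>0\Bigr\}.$$
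Thus $F$ is $(\Phi,\mu)$-dense if and only if $S_\Phi(F)=L_\infty(\mu)$. The space $E_\Phi(\mu)$ may have no non-zero continuous linear functionals, but the next lemma still permits separation arguments. It uses, in a standard way, the Krein–Šmulian theorem [13, Thm. V.12.1]: a convex subset of a dual Banach space is weak$^*$ closed if its intersections with all closed balls about $0$ are.

**Lemma 1.** *The set $S_\Phi(F)$ is a weak$^*$ closed convex cone containing $F\cap L_\infty(\mu)$.*

*Proof.* Write $S:=S_\Phi(F)$. Clearly $S$ contains $F\cap L_\infty(\mu)$ and is stable under positive multiples. It is stable under sums by (2).

Let $g_n\in S$ satisfy $\|g_n\|_\infty\le M$ and $g_n\to g$ in $L_2(\mu)$. For $f\in F$ and $\lambda>0$,
$$\rho_\Phi(\lambda(f-g))\le\rho_\Phi(2\lambda(f-g_n))+\rho_\Phi(2\lambda(g_n-g)).$$
The last term tends to $0$ by bounded convergence, so $g\in S$. Thus $\{g\in S:\|g\|_\infty\le M\}$ is convex and closed in $L_2(\mu)$, and hence weakly closed there. Since $L_2(\mu)\subset L_1(\mu)$, it is weak$^*$ closed in $L_\infty(\mu)$. Now apply the Krein–Šmulian theorem. □

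The following lemma replaces both convexity and the doubling condition. Its treatment of the $g_n$ is the classical Banach–Saks argument [14].

**Lemma 2.** *Let $F\subset E_\Phi(\mu)$ be a subspace and $(f_n)\subset F$. Let $\|g_n\|_\infty\le M$ and $g_n\to g$ weakly in $L_2(\mu)$. If $\rho_\Phi(c(f_n-g_n))\to0$ for a single $c>0$, then $g\in S_\Phi(F)$.*

*Proof.* Note that $\|g\|_\infty\le M$. The functions $u_n:=c(f_n-g_n)$ belong to $E_\Phi(\mu)$ and tend to $0$ in probability. For $v\in E_\Phi(\mu)$ we have $\Phi(v+u_n/2)\le\Phi(2v)+\Phi(u_n)$, so Vitali's theorem gives
$$\rho_\Phi(v+u_n/2)\to\rho_\Phi(v).\tag{8}$$
Fix $N\ge1$ and put $v_0:=0$. By (8) and weak convergence, we can successively choose $n_1<\dots<n_N$ such that the functions $v_j:=v_{j-1}+u_{n_j}/2\in E_\Phi(\mu)$ satisfy
$$\rho_\Phi(v_j)\le\rho_\Phi(v_{j-1})+N^{-2},$$
and such that $|\langle g_{n_i}-g,g_{n_j}-g\rangle|\le1/N$ for $i<j$. For the averages $\bar f_N:=\frac1N\sum_jf_{n_j}\in F$ and $\bar g_N:=\frac1N\sum_jg_{n_j}$ this yields
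$$\rho_\Phi\Bigl(\frac{cN}2(\bar f_N-\bar g_N)\Bigr)=\rho_\Phi(v_N)\le\frac1N,\qquad\|\bar g_N-g\|_2^2\le\frac{4M^2+1}N.$$
Given $\lambda>0$, we conclude from (2) that for $N\ge4\lambda/c$
$$\rho_\Phi(\lambda(\bar f_N-g))\le\frac1N+\rho_\Phi(2\lambda(\bar g_N-g)).$$
The right side tends to $0$ by bounded convergence. □

*Proof (of Theorem 2).* Write $S:=S_\Phi(F)$, $s_1:=\max I_1$, and $s_2:=\min I_2$. For a measurable $A\subset X$, let $\mathrm P$ have marginal $\mu$ and conditional distribution $\mathrm Q_1$ on $A$ and $\mathrm Q_2$ off $A$. Its Bayes risk is $\mu(A)\mathcal C^*_{\mathrm Q_1}+\mu(X\setminus A)\mathcal C^*_{\mathrm Q_2}$. Richness therefore gives $f_n\in F$ with
$$\int_A\mathcal D_{\mathrm Q_1}(f_n)\,d\mu+\int_{X\setminus A}\mathcal D_{\mathrm Q_2}(f_n)\,d\mu\to0.$$
Put $g_n:=\pi_1(f_n)$ on $A$ and $g_n:=\pi_2(f_n)$ off $A$. By (4), $\rho_\Phi(c(f_n-g_n))\to0$. The functions with values in $I_1$ on $A$ and in $I_2$ off $A$ form a bounded, closed, convex subset of $L_2(\mu)$. Hence a subsequence of $(g_n)$ converges weakly to such a function $g_A$, and $g_A\in S$ by Lemma 2.

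Suppose that $S\ne L_\infty(\mu)$. By Lemma 1 and the Hahn–Banach theorem there is a non-zero $h\in L_1(\mu)$ with $\int hg\,d\mu\ge0$ for all $g\in S$. Taking $A:=\{h>0\}$, we find
$$0\le\int hg_A\,d\mu\le s_1\int h^+d\mu-s_2\int h^-d\mu.\tag{9}$$
If $s_1<0<s_2$, this is a contradiction. If $\mathbf 1_X\in F$, then $\pm\mathbf 1_X\in S$, so $\int h^+d\mu=\int h^-d\mu>0$, and (9) contradicts $s_1<s_2$. If $\Phi$ is even, then $S=-S$, so the outer inequality in (9) also holds for $-h$. Adding the two inequalities gives $0\le(s_1-s_2)\|h\|_1$, again a contradiction. □

*Proof (of Theorem 3).* If $\mathrm P$ is of type $\{\mathrm Q_1,\mathrm Q_2\}$, then $\int b\,d\mathrm P\le\int b\,d\mathrm Q_1+\int b\,d\mathrm Q_2<\infty$. Hence *i)* implies *ii)*. The implications *ii)* ⇒ *iii)* and *iii)* ⇒ *i)* are Theorems 2 and 1. □

*Proof (of Corollary 1).* We may assume that the minimizers satisfy $t_1<t_2$. Let $\varepsilon:=(t_2-t_1)/3$ and $I_i:=[t_i-\varepsilon,t_i+\varepsilon]$. For $t\notin I_i$, convexity gives
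$$\mathcal D_{\mathrm Q_i}(t)\ge\frac{|t-t_i|}\varepsilon\min\{1,\mathcal D_{\mathrm Q_i}(t_i-\varepsilon),\mathcal D_{\mathrm Q_i}(t_i+\varepsilon)\},$$
and the minimum is positive. So Theorem 2 applies with $\Phi(t)=|t|$. □

*Proof (of Theorem 4).* The limits $\varphi(\pm\infty)$ exist in $[0,\infty]$, and hence so does $\lim_{t\to\infty}\mathcal C_\eta(t)$.

*a)* Here both limits $\varphi(\pm\infty)$ are finite, so $\varphi$ is bounded. Both sides of the identity $\lim_{t\to\infty}\mathcal C_\eta(t)=\mathcal C_\eta^*$ are then Lipschitz in $\eta$, and it extends to $\eta\in[1/2,1]$. Given $\mathrm P$, put $\eta(x):=\mathrm P(\{1\}|x)$, and let $\sigma(x):=1$ if $\eta(x)\ge1/2$ and $\sigma(x):=-1$ otherwise. On $\{\sigma f>0\}$ we have $\mathcal C_{\eta(x)}(nf(x))\to\mathcal C^*_{\eta(x)}$. Therefore
$$\limsup_{n\to\infty}\mathcal R_{L,\mathrm P}(nf)\le\mathcal R^*_{L,\mathrm P}+\|\varphi\|_\infty\,\mu(\{\sigma f\le0\}),$$
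which proves sufficiency. Conversely, given $\sigma$, let $y=\sigma(x)$ almost surely. The excess risk of $f$ is then at least $\mu(\{\sigma f\le0\})\inf_{t\le0}\mathcal D_1(t)$, and this infimum is positive by calibration.

*b)* Write $\Phi:=\Phi_\varphi$, and choose $\eta\in(1/2,1)$ with $\lim_{t\to\infty}\mathcal D_\eta(t)>0$. By calibration and continuity at $0$, there are $\delta>0$ and a compact interval $I_2\subset(0,\infty)$ with $\mathcal D_\eta\ge\delta$ outside $I_2$. The monotone tails give
$$\Phi(t)\le1+\max_{|s|\le T}\varphi(s)+\varphi(t)+\varphi(-t)\le K_1+\frac{\mathcal D_\eta(t)}{1-\eta}$$
for a constant $K_1$. By (2) there is thus a constant $K_2$ such that for $t\notin I_2$
$$\Phi\Bigl(\frac{t-\pi_2(t)}2\Bigr)\le\Phi(t)+\Phi(\max I_2)\le K_2\,\mathcal D_\eta(t).$$
By symmetry, $1-\eta$ and $\eta$ form a $\Phi$-pair with intervals $-I_2$ and $I_2$. Since $b$ is constant, Theorem 3 gives the assertion. □

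In the setting of Theorem 5 we write $\mathcal C_x:=\mathcal C_{\mathrm P(\cdot|x)}$. The next lemma is a simple case of the interchange rule for integral functionals, cf. [11].

**Lemma 3.** *For $\mathrm P\in\mathcal P$ and $h\in L_1(\mu)$ we have*
$$\inf_{u\in L_\infty(\mu)}\Bigl(\mathcal R_{L,\mathrm P}(u)-\int hu\,d\mu\Bigr)=\int\inf_{t\in\mathbb R}\bigl(\mathcal C_x(t)-h(x)t\bigr)\,d\mu(x).$$
*In particular, $\mathcal R^*_{L,\mathrm P}=\int\mathcal C_x^*\,d\mu(x)$.*

*Proof.* The inequality "$\ge$" is clear. Since $\mathcal C_x$ is continuous, the inner infimum may be taken over an enumeration of the rationals. The minimum over the first $n$ rationals is integrable and is attained by a measurable function with finitely many values. Monotone convergence gives "$\le$". □

*Proof (of Theorem 5).* We begin with two observations on a dominated $h$. First, $|hf|\le\mathcal C_x(f)+\mathcal C_x(-f)+|a|$, so $hf$ is integrable for all $f\in F$. Second, if $\alpha=\infty$, then all inner risks are non-increasing, and (6) forces $h\le0$. Together with the symmetric statement this shows
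$$h^+\ne0\ \Rightarrow\ \alpha<\infty,\qquad\qquad h^-\ne0\ \Rightarrow\ \beta>-\infty.\tag{10}$$

*Necessity.* Let $h\in F^\perp$ satisfy (6). If $h^+\ne0$, fix a real $s_1>\alpha$ and a $\mathrm Q_1\in\mathcal Q$ with $\partial_+\mathcal C_{\mathrm Q_1}(s_1)>0$. If $h^-\ne0$, fix a real $s_2<\beta$ and a $\mathrm Q_2\in\mathcal Q$ with $\partial_-\mathcal C_{\mathrm Q_2}(s_2)<0$. If $h^+$ or $h^-$ vanishes, the corresponding terms below are omitted. For some $\kappa>0$ and all $t$,
$$\mathcal D_{\mathrm Q_1}(t)\ge\kappa(t-s_1)^+,\qquad\mathcal D_{\mathrm Q_2}(t)\ge\kappa(s_2-t)^+.$$
For $N\ge1$ let $A_1:=\{0<h\le N\}$ and $A_2:=\{-N\le h<0\}$. Define $\mathrm P'\in\mathcal P$ by $\mathrm P'(\cdot|x):=\mathrm Q_i$ on $A_i$ and $\mathrm P'(\cdot|x):=\mathrm P(\cdot|x)$ elsewhere, and write $\mathcal D'_x:=\mathcal D_{\mathrm P'(\cdot|x)}$. For $f\in F$ we have
$$hf\le s_ih+\frac N\kappa\mathcal D'_x(f)\quad\text{on }A_i,\qquad\quad hf\le\mathcal D'_x(f)+\mathcal C_x(0)+a\quad\text{on }\{|h|>N\}.$$
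Integrating and using Lemma 3, we obtain
$$0\le\sum_{i=1}^2s_i\int_{A_i}h\,d\mu+\int_{\{|h|>N\}}(\mathcal C_x(0)+a)\,d\mu+\Bigl(1+\frac N\kappa\Bigr)\bigl(\mathcal R_{L,\mathrm P'}(f)-\mathcal R^*_{L,\mathrm P'}\bigr).$$
By richness, taking the infimum over $f\in F$ removes the last term. Letting $N\to\infty$ gives $s_1\int h^+d\mu\ge s_2\int h^-d\mu$. Now let $s_1\downarrow\alpha$ and $s_2\uparrow\beta$.

*Sufficiency.* Fix $\mathrm P\in\mathcal P$ and write $\mathcal R:=\mathcal R_{L,\mathrm P}$. By convexity, $V:=\{u:\mathcal R(\lambda u)<\infty\text{ for all }\lambda\in\mathbb R\}$ is a linear space that is stable under multiplication by bounded functions. It contains $F$ and $L_\infty(\mu)$. The function $G(u):=\inf_{f\in F}\mathcal R(f+u)$ is finite and convex on $V$. The Hahn–Banach theorem gives a linear functional $\ell$ on $V$ with $G(u)\ge G(0)+\ell(u)$. As $G$ is constant on $F$, the functional $\ell$ vanishes on $F$. Moreover,
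$$\ell(u)\le\mathcal R(u)-\mathcal R^*_{L,\mathrm P,F},\qquad u\in V.\tag{11}$$
In particular, $\ell$ is bounded on the unit ball of $L_\infty(\mu)$.

Let $u\in V$ and $\mu(B_n)\to0$. For every $\lambda\in\mathbb R$, (11) gives
$$\lambda\,\ell(u\mathbf 1_{B_n})\le\mathcal R(0)+\int_{B_n}\mathcal C_x(\lambda u(x))\,d\mu(x)\longrightarrow\mathcal R(0).$$
Hence $\ell(u\mathbf 1_{B_n})\to0$. With $u=\mathbf 1_X$, this shows that $B\mapsto\ell(\mathbf 1_B)$ is countably additive and absolutely continuous. So there is an $h\in L_1(\mu)$ with $\ell(u)=\int hu\,d\mu$ on $L_\infty(\mu)$.

Put $a(x):=\sup_t(h(x)t-\mathcal C_x(t))\ge-\mathcal C_x(0)$. By (11) and Lemma 3,
$$\int a\,d\mu\le-\mathcal R^*_{L,\mathrm P,F}.\tag{12}$$
Thus $a$ is integrable and $h$ is dominated. For $f\in F$ we have $\int hf\,d\mu=\lim_n\ell(f\mathbf 1_{\{|f|\le n\}})=\ell(f)=0$, so $h\in F^\perp$. Hence (7) applies to $h$, and by (10) both of its sides are finite.

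Almost every $\mathcal C_x$ is non-increasing to the left of $\alpha$ and non-decreasing to the right of $\beta$. Restricting the supremum in $a(x)$ to $t\ge\alpha$ where $h(x)>0$, and to $t\le\beta$ where $h(x)<0$, therefore gives
$$a(x)\ge\alpha h^+(x)-\beta h^-(x)-\mathcal C^*_x.$$
By (12), (7), and Lemma 3 we conclude that $\mathcal R^*_{L,\mathrm P,F}\le\int\mathcal C_x^*\,d\mu=\mathcal R^*_{L,\mathrm P}$.

The last assertion is immediate if $\alpha<0<\beta$. If $\mathbf 1_X\in F$, it follows from $\int h^+d\mu=\int h^-d\mu$. □

*Proof (of Corollary 2).* Take $L(y,t):=\Phi(t-y)$ and $\mathcal Q:=\{\delta_{-1},\delta_1\}$. Then $\alpha=-1$, $\beta=1$, and all elements of $E_\Phi(\mu)$ have finite risk. Since $\sup_t(st-\Phi(t-y))=\Phi^*(s)+sy$, a function $h\in L_1(\mu)$ is dominated exactly when $\Phi^*(h)$ is integrable. Now combine Theorems 3 and 5. □

The next construction is the one used in the proof of [1, Thm. 2].

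**Lemma 4.** *Let $F$ be the span of countably many bounded functions $f_n$. There is a bounded measurable kernel, continuous if all $f_n$ are, whose RKHS contains $F$ and lies in the uniform closure of $F$.*

*Proof.* Let $\gamma_n:=2^{-n}/(1+\|f_n\|_\infty)$ and $k(x,x'):=\sum_n\gamma_n^2f_n(x)f_n(x')$. The RKHS consists of the series $\sum_na_n\gamma_nf_n$ with $(a_n)\in\ell_2$. All these series converge uniformly. □

*Proof (of Theorem 6).* If *iii)* holds, Lemma 1 gives $S_\Phi(F)=L_\infty(\mu)$ for every $\Phi$, and Theorem 1 gives *i)*. Trivially *i)* implies *ii)*.

Assume *ii)* and let $h\in F^\perp$. Let $\mathrm P$ have marginal $\mu$ and satisfy $y=g(x):=-\operatorname{arsinh}h(x)$ almost surely. Since $e^{|g|}\le1+2|h|$ is integrable, there are increasing numbers $c_n\ge e^{2n}$ with $\int(e^{|y|+n}-c_n)^+d\mathrm P\le2^{-n}$. The function $b(y):=\sum_{n\ge1}(e^{|y|+n}-c_n)^+$ is finite and $\mathrm P$-integrable, and $\cosh(t-y)\le b(y)+c_{\lfloor|t|\rfloor+1}$. So $L$ is a $\mathrm P$-integrable Nemitski loss. Convexity gives $\cosh(f-g)\ge\cosh g+hf$, and hence
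$$1=\mathcal R^*_{L,\mathrm P}=\mathcal R^*_{L,\mathrm P,F}\ge\int\cosh g\,d\mu.$$
Thus $g=0$ and $h=0$ almost surely, which proves *iii)*.

The example follows an idea of Mazurkiewicz [15]. Let $\mu$ give positive mass to each point of $X:=\mathbb N\times\mathbb N_0$. Apply Lemma 4 to the functions $\mathbf 1_{\{(n,m)\}}$ and $\mathbf 1_{\{(n,0)\}}+n\mathbf 1_{\{n\}\times\mathbb N}$, where $n,m\ge1$, and let $H$ be the resulting RKHS. An element of $H^\perp$ vanishes at all $(n,m)$ with $m\ge1$, and then also at all $(n,0)$. So *iii)* holds. On the other hand, every $f\in H$ satisfies $\lim_mf(n,m)=nf(n,0)$, since this relation is preserved by uniform limits. Therefore $|f(n,0)|\le\|f\|_\infty/n$, and no uniformly bounded sequence in $H$ converges pointwise to $\mathbf 1_X$. □

Theorems 7 and 8 share one construction. By a *step function* on $\Delta$ we mean a function of finitely many coordinates. Let $r(x):=x_1$, and let $(g_n)$ list the rational-valued step functions so that each occurs infinitely often. Fix numbers
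$$K_n\ge2^{n+3}(1+\|g_n\|_\infty).$$
Choose disjoint finite sets $J_n\subset\mathbb N\setminus\{1\}$ such that $g_1,\dots,g_n$ do not depend on the coordinates in $J_n$. Their sizes can be prescribed arbitrarily. Given non-empty finite sets $W_n$ of functions of the coordinates in $J_n$, let
$$F:=\operatorname{span}\{g_n+w:n\ge1,\ w\in W_n\}.$$

**Lemma 5.** *The space $F$ has the following properties.*

*i) If $\mu$ is a distribution on $\Delta$ with $\min_{w\in W_n}\int\Phi(w)\,d\mu\to0$, then $F$ is $(\Phi,\mu)$-dense.*

*ii) Let $f\in F$ satisfy $\nu(\{|f-r|\le1/2\})>1/2$. Then there are an index $N$, numbers $(a_w)_{w\in W_N}$ with $K_N|\sum_wa_w|>2$, and a step function $v$ not depending on the coordinates in $J_N$, such that*
$$\Bigl\|f-r-v-\sum_{w\in W_N}a_ww\Bigr\|_\infty\le\frac14.$$

*Proof.* *i)* Let $g$ be a rational-valued step function. Lemma 2, applied along the indices with $g_n=g$, gives $g\in S_\Phi(F)$. By Lemma 1, $S_\Phi(F)$ then contains all step functions and their weak$^*$ closure. This closure is $L_\infty(\mu)$, because a finite signed measure that vanishes on all cylinder sets is zero.

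*ii)* Write $f$ as a finite sum $\sum_n(A_ng_n+z_n)$, where $z_n=\sum_{w\in W_n}a_{n,w}w$ and $A_n=\sum_{w\in W_n}a_{n,w}$. Note that $\sum_n2\|g_n\|_\infty/K_n\le1/4$.

Suppose that $K_n|A_n|\le2$ for all $n$. Then $\|f-\sum_nz_n\|_\infty\le1/4$, so $r\sum_nz_n>0$ on $\{|f-r|\le1/2\}$. Since $\sum_nz_n$ does not depend on $x_1$, this event has probability at most $1/2$, a contradiction. Hence there is a largest $N$ with $K_N|A_N|>2$. Take $a_w:=a_{N,w}$ and
$$v:=\sum_{n\le N}A_ng_n+\sum_{n\ne N}z_n-r.$$
The remainder is $\sum_{n>N}A_ng_n$, which has norm at most $1/4$. □

In the next two proofs we show that
$$\int\Psi(f-r)\,d\nu\ge\frac14\qquad\text{for all }f\text{ as in Lemma 5 ii)}.\tag{13}$$
For all other $f\in F$ the integral is at least $\frac12\min\{\Psi(-\frac12),\Psi(\frac12)\}$. The resulting positive lower bound passes to the uniform closure of $F$. Therefore (13) implies that the RKHS provided by Lemma 4 is not $(\Psi,\nu)$-dense.

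*Proof (of Theorem 7).* Let $\Psi\preceq\Phi$ with constant $K$. If $\rho_\Phi(K(f_n-g))\to0$, then $\rho_\Psi(f_n-g)\to0$ by Vitali's theorem. Since $(\Phi,\mu)$-denseness and $(\check\Phi,\mu)$-denseness coincide for subspaces, the first assertion follows.

Now assume $\Psi\not\preceq\Phi$ and $\Psi\not\preceq\check\Phi$, and require in addition that $K_n\ge\Psi(1)+\Psi(-1)$. For each $n$ and each sign $e\in\{-1,1\}$ there is a $t_{n,e}\in\mathbb R$ with
$$\Psi(e\,t_{n,e})>K_n+K_n\Phi(K_nt_{n,e}).$$
In particular $|t_{n,e}|>1$. Choose a power $p_{n,e}$ of $1/2$ with $1\le p_{n,e}\Psi(e\,t_{n,e})\le2$. Then
$$p_{n,e}\le\frac2{K_n}\le\frac18,\qquad p_{n,e}\,\Phi(K_nt_{n,e})\le\frac2{K_n}.$$
For sufficiently large $J_n$ there are disjoint sets $B_{n,-1},B_{n,1}$, determined by the coordinates in $J_n$, with $\nu(B_{n,e})=p_{n,e}$. Let $W_n:=\{w_n\}$, where
$$w_n:=\sum_{e=\pm1}K_nt_{n,e}\mathbf 1_{B_{n,e}}.$$
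Since $\int\Phi(w_n)\,d\nu\le4/K_n$, the space $F$ is $(\Phi,\nu)$-dense by Lemma 5.

To prove (13), take $N$, $v$, and the single coefficient $a$ from Lemma 5 *ii)*, and let $e$ be the sign of $a$. We have $|v|\le3/4$ wherever $|f-r|\le1/2$ and $w_N=0$. As $\nu(\{w_N\ne0\})\le1/4$, this gives $\nu(\{|v|\le3/4\})\ge1/4$. By independence, $B_{N,e}\cap\{|v|\le3/4\}$ has measure at least $p_{N,e}/4$.

On this set, $f-r$ differs by at most $1$ from $K_N|a|\,e\,t_{N,e}$. Since $K_N|a|>2$ and $|t_{N,e}|>1$, the function $f-r$ has there the sign of $e\,t_{N,e}$ and modulus at least $|t_{N,e}|$. Thus $\int\Psi(f-r)\,d\nu\ge\frac14p_{N,e}\Psi(e\,t_{N,e})\ge\frac14$. □

*Proof (of Theorem 8).* After multiplying $\Psi$ by a positive constant we may assume $\Psi(1/4)\le1/4$. Choose $t_n$ with $\Psi(t_n)>K_n+K_n\Phi(K_nt_n)$, and then $p_n=2^{-m_n}$ with $1\le p_n\Psi(t_n)\le2$. Let $J_n$ consist of $m_n+1$ coordinates. The first $m_n$ of them partition $\Delta$ into cells $B_{n,j}$, $1\le j\le2^{m_n}$, of $\nu$-measure $p_n$. Let $\xi_n$ be the indicator of the event that the last one equals $1$, and put
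$$W_n:=\{K_nt_n\xi_n\mathbf 1_{B_{n,j}}:1\le j\le2^{m_n}\}.$$
For any distribution $\mu$, some cell satisfies $\mu(B_{n,j})\le p_n$. Hence $\min_{w\in W_n}\int\Phi(w)\,d\mu\le p_n\Phi(K_nt_n)\le2/K_n$, and $F$ is $(\Phi,\mu)$-dense.

To prove (13), take $N$, $v$, and $(a_j)$ from Lemma 5 *ii)*, and put $z:=K_Nt_N\sum_ja_j\mathbf 1_{B_{N,j}}$. Under $\nu$, the variable $\xi_N$ is independent of $(v,z)$. Since $\Psi$ is even and subadditive,
$$\begin{aligned}\int\Psi(v+\xi_Nz)\,d\nu&=\frac12\int\bigl(\Psi(v)+\Psi(v+z)\bigr)d\nu\ \ge\ \frac12\int\Psi(z)\,d\nu\\&=\frac{p_N}2\sum_j\Psi(K_Nt_Na_j)\ \ge\ \frac{p_N}2\,\Psi\Bigl(K_Nt_N\sum_ja_j\Bigr)\ \ge\ \frac{p_N}2\Psi(t_N)\ \ge\ \frac12.\end{aligned}$$
Using subadditivity once more, we get $\int\Psi(f-r)\,d\nu\ge\frac12-\Psi(\frac14)\ge\frac14$. □

*Proof (of Corollary 3).* We recall from [3] that $H$ is universal if and only if it is dense in $L_1(\mu)$ for all $\mu$. One direction holds because $C(X)$ is dense in $L_1(\mu)$. For the other, a non-universal $H$ is annihilated by a signed measure $\tau$ of total variation $1$, and then the bounded function $d\tau/d|\tau|$ annihilates $H$ in $L_1(|\tau|)$.

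Statement *ii)* is equivalent to $\Psi\preceq\Phi$ for $\Psi(t):=|t|$. So *ii)* implies *i)* by Theorem 7, and *i)* implies *ii)* by Theorem 8. □

*Proof (of Theorem 9).* Let $(\sigma_n)$ list all step functions with values in $\{-1,1\}$. We recursively define step functions $f_n:=\sigma_nM_n$. Here $M_n$ depends on $n+1$ coordinates not used by $f_1,\dots,f_{n-1}$, and under $\nu$ it is uniformly distributed on $\{2^{(n+2)j}:1\le j\le2^{n+1}\}$. Let $H$ be the RKHS given by Lemma 4. For any distribution $\mu$, every Borel set can be approximated in measure by sets depending on finitely many coordinates. Since $M_n>0$, it follows that $H$ is sign-dense for $\mu$.

Now let $f=\sum_{n=1}^Na_nf_n$. Put $U_0:=-1$, $U_n:=U_{n-1}+a_nf_n$, and $\delta_n:=2^{-n-1}$. The event $|U_n|<(1-\delta_n)|U_{n-1}|$ implies
$$\delta_n|U_{n-1}|<|a_n|M_n<2|U_{n-1}|.$$
Distinct values of $M_n$ differ by a factor of at least $2/\delta_n$. So, given $U_{n-1}$, at most one of them satisfies these inequalities. As $M_n$ is independent of $U_{n-1}$, the event has probability at most $2^{-n-1}$. Hence, with probability at least $1/2$, none of these events occurs, and then
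$$|f-1|=|U_N|\ge\prod_{n=1}^N(1-\delta_n)\ge1-\sum_{n=1}^\infty\delta_n=\frac12.$$
Every $f\in H$ is a uniform limit of such finite sums, and so satisfies $\nu(\{|f-1|\ge1/4\})\ge1/2$. Thus $H$ is not dense in probability $\nu$. □
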